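# The Label Complexity of Learning with Neighborhood Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many labels are needed to learn with a nonnegative combination of $M$ positive semidefinite kernels that is only required to lie in a Frobenius neighborhood of a possibly indefinite matrix. The Rademacher bound of Yousefi et al. for this model asks for order $\sqrt M$ examples. We measure the neighborhood under the input distribution, where it gives no control of the trace. For $T$ tasks, with bounded predictor norm, center and radius, we prove that the metric entropy is $O(T\epsilon^{-4}\log^2M)$ in every dimension. With known input distributions and $n$ labels per task, this gives excess risk $O((\log^2M/n)^{1/4})$ for bounded Lipschitz losses. Both bounds are tight in the worst case once $M$ exceeds a polynomial in the other parameters.

We then consider one task with deterministic binary labels, whose target kernel is within a small fixed distance of a nonnegative combination. Constant error takes $\Theta(\log^2M)$ labels, given $O(M^3)$ unlabeled points. It takes $\Theta(\sqrt M)$ labels if the weights may be negative, and $\Omega(M^{3/7})$ labels if there are no unlabeled points.

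## 1 Introduction

In Multiple Kernel Learning (MKL), a predictor is learned together with a combination of $M$ base kernels [2]. The combination is usually restricted by its trace or by an $L_p$-norm of its weights, and this setting is well understood. A generalization bound that is additive in $M$ is given in [5]. In [6], the Rademacher complexity is shown to grow as $\sqrt{\log M}$ under an $L_1$ constraint and as $M^{1/4}$ under an $L_2$ constraint. Localized bounds appear in [7], and extensions to Multi-Task Learning (MTL) in [8, 9]. All of these results depend on the trace or the diagonal of the kernels.

A second family of methods asks the kernel to be close in Frobenius norm to a reference matrix. In Kernel-Target Alignment (KTA) [3, 4], the reference is the target kernel $yy'$. Yousefi, Li, Mollaghasemi, Anagnostopoulos and Georgiopoulos [1] allow a general neighborhood-defining matrix for each task, which need not be Positive Semi-Definite (PSD) and may itself be learned. Their Rademacher bound grows with the dimension of the span of the base kernel matrices. It becomes trivial when that dimension is of order $n^2$.

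In this paper we ask how much the neighborhood constraint can guarantee by itself, and hence how far the requirement $n\gtrsim\sqrt M$ can be improved. When the input distributions are known, it improves to $n\gtrsim\log^2M$, and in the worst case no further. For neighborhoods of the target kernel, polynomially many unlabeled points can replace this knowledge. The exponential improvement is lost if negative weights are allowed or if the unlabeled points are withheld.

The closest earlier result is the $L_1$ bound of [6]. On $N$ points, the trace is at most $\sqrt N$ times the Frobenius norm. For one task whose neighborhood is measured on the $n$ labeled points, [6] therefore already gives an empirical Rademacher complexity of order $(\log^2M/n)^{1/4}$. If the neighborhood is measured on a pool of $N$ points, this argument loses a factor $(N/n)^{1/4}$, and for a general distribution it gives nothing. Our bounds remove that factor.

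The main argument adapts the proof by Babai and Kimmel [10] of the square-root lower bound for simultaneous-message equality protocols, a bound first obtained in [11]. We combine it with Maurey's sampling method [12] and the median-of-means estimator. The matching example resembles Ambainis's equality protocol [13]. A similar relation between size and dimension occurs in Fawzi's lower bound for polyhedral approximations of the whole PSD cone [14]. Learning through a distribution-dependent cover goes back to [15, 16], and robust mean estimates are chained in [17].

Section 2 defines the hypothesis class, and Section 3 gives its entropy and minimax risk. Section 4 treats neighborhoods of the target kernel, and Section 5 concludes.

Throughout, a prime denotes transposition, so $ff'$ is the operator $g\mapsto\langle f,g\rangle f$. The symbol $\preceq$ is the PSD order, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. We write $\mathcal N(\mathcal G,\epsilon)$ for the least number of balls of radius $\epsilon$ that cover $\mathcal G$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

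## 2 Multi-Task Neighborhoods under the Input Distribution

Let $k_1,\dots,k_M$ be bounded measurable PSD kernels on $\mathcal X$ with separable Reproducing Kernel Hilbert Spaces (RKHSs). Task $t$ has input distribution $P_t$ and weights $\theta_t=\mu+\lambda_t$, where $\mu,\lambda_t\in[0,\infty)^M$. Let $\mathcal H_t$ be the RKHS of $\sum_m\theta_t^mk_m$, and let $K_t$ be its integral operator on $L_2(P_t)$.

The integral operator of a kernel $k$ has squared Frobenius norm $\mathbb E\,k(x,z)^2$, for independent inputs $x,z$. If $P_t$ is uniform on $N$ points, the operator is the kernel matrix divided by $N$.

Given symmetric operators $\hat K_1,\dots,\hat K_T$, consider the class
$$
\mathcal F:=\Big\{(f_1,\dots,f_T):\ \frac1T\sum_t\|f_t\|_{\mathcal H_t}^2\le R\ \text{ and }\ \frac1T\sum_t\|K_t-\hat K_t\|_F^2\le\rho\ \text{ for some weights}\Big\}.
$$
Up to normalization and the offset terms, the class of [1] is the case in which each $P_t$ is the empirical distribution of the training inputs. Put
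$$
\Lambda:=\sqrt\rho+\Big(\frac1T\sum_t\|\hat K_t\|_F^2\Big)^{1/2},\qquad B:=\sqrt{R\Lambda}.
$$
By the triangle inequality, $\mathcal F$ lies in the class with $\hat K_t=0$ and $\rho=\Lambda^2$. Rescaling the weights shows that this larger class depends on $R$ and $\Lambda$ only through $B$. We denote it by $\mathcal F_B$, so that $\mathcal F_B=B\mathcal F_1$.

Upper bounds for $\mathcal F_B$ thus hold simultaneously for all neighborhoods with parameter $B$, including those with indefinite or learned centers. Lower bounds for $\mathcal F_B$ describe the worst such neighborhood.

The Rademacher complexity of $\mathcal F_B$ cannot be bounded in terms of $B,M,n$. For example, under the uniform distribution on $N$ points, the kernel $\sqrt N\,\mathbf 1[x=z]$ has Frobenius norm one. Its unit ball has complexity $N^{1/4}/\sqrt n$ on any $n$ distinct points. We therefore work with covers in the norm $\|f\|^2:=\frac1T\sum_t\|f_t\|^2_{L_2(P_t)}$.

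## 3 Metric Entropy and Minimax Risk

**Theorem 1.** *For all base kernels, all input distributions and all $0<\epsilon\le B$,*
$$
\log\mathcal N(\mathcal F_B,\epsilon)\le C\,T\,(B/\epsilon)^4\log^2(2M).
$$
*If $\epsilon\le B/4$ and $M\ge(TB/\epsilon)^{32}$, there are base kernels and input distributions for which the reverse inequality holds with $c$ in place of $C$. This remains true if all $\lambda_t$ are required to vanish.*

Suppose now that each task supplies $n$ independent labeled examples, independently across tasks. The risk of $f$ is $\frac1T\sum_t\mathbb E\,\ell(f_t(x),y)$. Its excess risk is measured against the infimum over $\mathcal F_B$.

**Theorem 2.** *Let $B\ge1$ and $\eta:=B\,(\log^2(2M)/n)^{1/4}$.*

*(a) Let $\ell$ take values in $[0,1]$ and be $1$-Lipschitz in the prediction. There is a learner that knows $P_1,\dots,P_T$ and has expected excess risk at most $C\eta$, whatever the conditional distributions of the labels.*

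*(b) Let $M\ge T^2(4n)^4$ and $\ell(a,y)=\min\{1,|a-y|\}$. There are base kernels and known input distributions for which every learner has expected risk at least $c\min\{1,\eta\}$ on some noiseless target in $\mathcal F_B$. The target can be taken with all $\lambda_t=0$.*

Both theorems are proved in the Supplementary Materials. By part (b), when the dictionary is this large, sharing one weight vector among all tasks does not improve the worst-case rate.

## 4 Neighborhoods of the Target Kernel

### 4.1 Formulation

Consider one task with an unknown input distribution $P$ and an unknown labeling $y:\mathcal X\to\{\pm1\}$. Write $k_\theta=\sum_m\theta_mk_m$, and let $K^m$ and $K_\theta$ be the operators of $k_m$ and $k_\theta$. The learner knows the base kernels and is promised that
$$
\|K_\theta-yy'\|_F^2\le\rho\qquad\text{for some }\theta\ge0. \tag{1}
$$
For $\rho<1$, this says that some nonnegative combination has alignment at least $\sqrt{1-\rho}$ with the target.

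The *label complexity* is the least $n$ such that, for every choice of $M$ base kernels, some learner with $n$ labels has expected classification error at most $1/10$ whenever (1) holds.

**Theorem 3.** *There is an absolute constant $\rho_0>0$ such that the following hold for every fixed $0<\rho\le\rho_0$ and all sufficiently large $M$.*

*(a) With $CM^3$ unlabeled points, the label complexity is at most $C\log^2M$. It is at least $c\rho\log^2M$ even if $P$ is known.*

*(b) If (1) allows weights of either sign, the label complexity is $\Theta(\sqrt M)$, whether or not $P$ is known. This holds even if $k_\theta$ must be PSD.*

*(c) With nonnegative weights, unknown $P$ and no unlabeled points, the label complexity lies between $c\rho^{4/7}M^{3/7}$ and $C\sqrt M$. The lower bound holds for kernels with $k_m(x,x)=1$.*

The proof of the bound in [1] drops the constraint $\theta\ge0$ when it optimizes over $\theta$. Part (b) shows that the order $\sqrt M$ cannot be improved once this constraint is dropped. Part (c) shows that keeping the constraint allows at most a polynomial improvement for any learner that, like the one in [1], uses only the labeled sample.

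### 4.2 Algorithm

The learner for part (a) cannot apply Theorem 1 directly to sampled kernel matrices. Their diagonals are not controlled by (1), and deleting the diagonals makes them indefinite. The first three steps below construct PSD substitutes. Fix $0<\epsilon\le1$.

1. Draw $J=\lceil1/\epsilon\rceil$ unlabeled points $z_j$. Set $\phi(x)=(k_m(x,z_j))_{m,j}\in\mathbb R^D$, where $D=MJ$.

2. Draw $N_0=\lceil D/\epsilon\rceil$ further points, and let $\Sigma$ be the sum of $\phi\phi'$ over them. Call $x$ *typical* if $\phi(x)\phi(x)'\preceq\Sigma$. Set $\psi(x)=(\Sigma^{\dagger})^{1/2}\phi(x)$ for typical $x$, where $\Sigma^\dagger$ is the pseudo-inverse, and $\psi(x)=0$ otherwise.

3. Let $\kappa=\epsilon/N_0$ and $N=\max\{2n,\lceil M/(\kappa^2\epsilon)\rceil\}$. Form a randomly ordered pool $x_1,\dots,x_N$ from the labeled inputs, the test input and fresh unlabeled points. Let $\Psi$ have rows $\psi(x_i)'/\sqrt N$, and let $G_m$ have entries $k_m(x_i,x_j)\mathbf 1[i\ne j]/N$. Put $Q=\Psi(\Psi'\Psi+\kappa I)^{-1}\Psi'$. Let $\tilde K^m$ be the PSD matrix nearest to $QG_mQ$ in Frobenius norm.

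4. Take a smallest Euclidean $\sqrt\epsilon$-cover of
$$
\Big\{h\in\mathbb R^N:\ hh'\preceq\sum_m\theta_m\tilde K^m\ \text{ for some }\theta\ge0\text{ with }\Big\|\sum_m\theta_m\tilde K^m\Big\|_F\le4\Big\}.
$$
Choose the center whose signs make the fewest errors on the labeled points, and output its sign at the test point.

## 5 Conclusions

A Frobenius neighborhood controls the capacity of nonnegative kernel combinations without any trace constraint. With known input distributions and a large dictionary, its worst-case label cost is of order $\log^2M$. For neighborhoods of the target kernel, nonnegativity and information about the input distribution are both necessary for this rate. Our learners enumerate covers and are not claimed to be efficient. We have not determined the exact exponent in Theorem 3(c), which lies between $3/7$ and $1/2$.

## Supplementary Materials

We use two standard facts about PSD operators. First, their Frobenius inner products are nonnegative, so
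$$
\sum_j\|A_j\|_F^2\le\Big\|\sum_jA_j\Big\|_F^2,\qquad 0\preceq A_1\preceq A_2\ \Rightarrow\ \|A_1\|_F\le\|A_2\|_F. \tag{2}
$$
Second, for a bounded operator $S$, Douglas's lemma [18] gives
$$
ff'\preceq SS'\iff f=Sw\text{ for some }\|w\|\le1. \tag{3}
$$
The first lemma is the main step.

**Lemma 1.** *Let $v_1,\dots,v_L$ be unit vectors in a Hilbert space. Let $\mathcal V$ consist of all $f=\sum_ja_jw_jv_j$ with $\sum_jw_j^2\le1$ and $\|\sum_ja_j^2v_jv_j'\|_F\le1$. Then, for $0<\epsilon\le1$,*
$$\log\mathcal N(\mathcal V,\epsilon)\le C\epsilon^{-4}\log^2(2L/\epsilon).$$

*Proof.* By (2), $|a_j|\le1$. Round all $a_j$ and $w_j$ toward zero to multiples of $\delta=\epsilon/(4L)$. This preserves both constraints and moves $f$ by at most $2L\delta=\epsilon/2$. It therefore suffices to cover the rounded vectors at radius $\epsilon/2$.

Fix a rounded representation of each such $f$, and set $K_f=\sum_ja_j^2v_jv_j'$. By (3), $ff'\preceq K_f$. Let the random vector $\xi$ equal $(a_j/w_j)v_j$ with probability $w_j^2$ for each $j$ with $w_j\neq0$, and zero with the remaining probability. Then
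$$
\mathbb E\,\xi=f,\qquad \mathbb E\,\xi\xi'\preceq K_f .
$$
The values of $\xi$ lie in an alphabet of size at most $L(3/\delta)^2$ that does not depend on $f$.

Let $s=\lceil1024\epsilon^{-4}\rceil$, and let $g$ be the least odd integer exceeding $8\log L$. Draw $g$ groups of $s$ independent copies of $\xi$. For each $l$, let $\zeta_l$ be the median of the $g$ group averages of $\langle v_l,\xi\rangle$. By Chebyshev's inequality, each average differs from $\langle v_l,f\rangle$ by more than $2(v_l'K_fv_l/s)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-g/8}<1/L$. Hence some string of $sg$ letters satisfies
$$
|\zeta_l-\langle v_l,f\rangle|\le2\,(v_l'K_fv_l/s)^{1/2}\qquad\text{for all }l.
$$
Assign one such string to $f$.

Suppose that $f$ and $h$ receive the same string, and put $u=f-h$. The medians depend only on the string, so
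$$
\langle v_l,u\rangle^2\le\frac8s\,v_l'(K_f+K_h)v_l\qquad\text{for all }l.
$$
Multiplying by the coefficients $a_l^2$ of $K_f$ and summing gives
$$
\langle f,u\rangle^2\le u'K_fu\le\frac8s\langle K_f,K_f+K_h\rangle_F\le\frac{16}s .
$$
The same bound holds for $\langle h,u\rangle^2$. Thus $\|u\|^2=\langle f,u\rangle-\langle h,u\rangle\le8/\sqrt s\le\epsilon^2/4$. One representative for each string used gives the cover, whose log-size is at most $sg\log(9L/\delta^2)$. ∎

**Lemma 2.** *Let $K^1,\dots,K^M$ be PSD Hilbert–Schmidt operators, let $K_\theta=\sum_m\theta_mK^m$, and let*
$$\mathcal U=\{f:\ ff'\preceq K_\theta\text{ for some }\theta\ge0\text{ with }\|K_\theta\|_F\le1\}.$$
*Then $\log\mathcal N(\mathcal U,\epsilon)\le C\epsilon^{-4}\log^2(2M)$ for all $\epsilon>0$.*

*Proof.* Since $\mathcal U$ lies in the unit ball, we may assume $\epsilon<1$. Discard zero operators and normalize the others so that $\|K^m\|_F=1$. Then $\theta_m\le1$ by (2).

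Suppose first that $M\ge1/\epsilon$. From each $K^m$, keep the eigenvectors whose eigenvalues exceed $\epsilon^2/(4M)$. There are $L\le16M^3/\epsilon^4$ of these in total. The discarded part of $K_\theta$ has operator norm at most $\epsilon^2/4$, and the kept part has Frobenius norm at most one. By (3), each $f\in\mathcal U$ is within $\epsilon/2$ of the set $\mathcal V$ generated by the kept eigenvectors. Lemma 1 at radius $\epsilon/2$ gives the claim.

Suppose next that $M<1/\epsilon$. Rounding each $\theta_m$ up to a multiple of $1/M$ places $\mathcal U$ in a union of at most $(M+1)^M$ ellipsoids $\{f:ff'\preceq K\}$ with $\|K\|_F\le2$. In each ellipsoid, discard the semiaxes of length at most $\epsilon/2$, and denote the others by $r_i$. The usual volume bound covers what remains at radius $\epsilon/2$ with $\prod_i(6r_i/\epsilon)$ balls. Since $\log(3x)\le2x^4$ for $x\ge1$, and $\sum_ir_i^4\le4$, the logarithm of this product is at most $128\epsilon^{-4}$. Finally, $M\log(M+1)\le\epsilon^{-2}$. ∎

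The next lemma supplies the matching example.

**Lemma 3.** *Let $q\ge2$ be a power of two, and let $M\ge T^2q^4$. Let $P_1,\dots,P_T$ be uniform on disjoint sets of $q$ points. There are $M$ base kernels such that, for any sign functions $u_t$ on these sets, one nonnegative weight vector shared by all tasks gives*
$$
\|u_t\|_{\mathcal H_t}\le1,\qquad\|K_t-u_tu_t'\|_F\le6\sqrt q/\log M\qquad\text{for all }t.
$$
*In particular, $\gamma(u_1,\dots,u_T)\in\mathcal F_B$ whenever $\gamma^2(1+6\sqrt q/\log M)\le B^2$.*

*Proof.* Let $b=\min\{q,\lfloor\frac12\log_2M\rfloor\}$, so that $b\ge2$. Identify each of the $T$ sets with the field $\mathbb F_q$, and fix $A\subseteq\mathbb F_q$ of size $b$. For $\alpha\ne0$ and $\beta\in\mathbb F_q$, define the block $\{x:\alpha x+\beta\in A\}$. Each point lies in $b(q-1)$ blocks, and each pair of distinct points lies in $b(b-1)$ blocks.

For every task, every block and every function $v$ that is $\pm1$ on the block and zero elsewhere, include the kernel $v(x)v(z)$. This uses at most $Tq^22^b\le M$ kernels, and we repeat kernels to reach $M$.

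For each task and block, give weight $1/(b(b-1))$ to the function $v$ that agrees with $u_t$ on the block. The combination vanishes between different tasks. On the points of task $t$, it equals
$$
u_t(x)u_t(z)+\frac{q-b}{b-1}\mathbf 1[x=z].
$$
The second term is PSD, so $u_t$, extended by zero, has RKHS norm at most one. The Frobenius norm of the second term is $(q-b)/((b-1)\sqrt q)$. This is zero if $b=q$, and is otherwise at most $2\sqrt q/b\le6\sqrt q/\log M$. ∎

### Proof of Theorem 1

By scaling, take $R=\Lambda=B=1$.

*Upper bound.* Let $\mathcal U_t$ be the set of Lemma 2 for task $t$, and let $f\in\mathcal F_1$. The reproducing property and the Cauchy–Schwarz inequality give $f_tf_t'\preceq\|f_t\|_{\mathcal H_t}^2K_t$. Hence
$$
f_t\in j_t^{3/4}\mathcal U_t,\qquad\text{where } j_t:=\big\lceil(\|f_t\|_{\mathcal H_t}^2\|K_t\|_F)^{2/3}\big\rceil.
$$
By Hölder's inequality,
$$
\sum_tj_t\le T+\Big(\sum_t\|f_t\|^2_{\mathcal H_t}\Big)^{2/3}\Big(\sum_t\|K_t\|_F^2\Big)^{1/3}\le2T.
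$$
There are at most $\binom{3T}{T}\le8^T$ such integer vectors. For each one, cover $j_t^{3/4}\mathcal U_t$ at radius $\epsilon\sqrt{j_t/2}$. By Lemma 2, this cover has log-size at most $Cj_t\epsilon^{-4}\log^2(2M)$. The product of these covers has radius at most $\epsilon$ in the task-averaged norm. Summing over $t$ and adding $T\log8$ proves the bound.

*Lower bound.* Let $q$ be the largest power of two not exceeding $\epsilon^{-4}\log^2M/1024$. The hypotheses give $q\ge2$ and $T^2\epsilon^{-16}\le\sqrt M$. Also, $\log^8M\le1024^4\sqrt M$ for all $M\geq 1$. Hence $M\ge T^2q^4$.

For $\gamma=2\epsilon$, we have $\gamma^2(1+6\sqrt q/\log M)\le\frac14+\frac34$. By Lemma 3, the class contains $\{\pm\gamma\}^{qT}$. By the Varshamov–Gilbert bound, this cube has at least $e^{qT/8}$ points that pairwise differ in more than a quarter of the coordinates. Their distances exceed $2\epsilon$, so $\log\mathcal N(\mathcal F_1,\epsilon)\ge qT/8$. ∎

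### Proof of Theorem 2

(a) We may assume $\eta<1$. Consider $nT$ independent variables whose average second moment is at most $\sigma^2$. Given $u>0$, clip them to $[-\tau,\tau]$, where $\tau=\sigma\sqrt{nT/u}$. Clipping changes their average mean by at most $\sigma^2/\tau$. By Bernstein's inequality, with probability at least $1-2e^{-u}$, the clipped sample average is within
$$
\frac{\sigma^2}{\tau}+\sigma\sqrt{\frac{2u}{nT}}+\frac{4\tau u}{3nT}\le4\sigma\sqrt{\frac u{nT}} \tag{4}
$$
of the original average mean.

Let $\epsilon_j=2^{-j}$ for $0\le j\le J$, where $J$ is the first index with $\epsilon_J\le\eta$. By Theorem 1 at radius $\epsilon_j/2$, there are $\epsilon_j$-nets $\mathcal G_j\subseteq\mathcal F_B$ with
$$\log|\mathcal G_j|\le H_j:=CnT(\eta/\epsilon_j)^4 .$$
These nets depend only on the kernels and the input distributions.

For $j\ge1$, give each $f\in\mathcal G_j$ a parent in $\mathcal G_{j-1}$ within distance $2\epsilon_j$. The *increment* of $f$ is its loss minus the loss of its parent. For $j=0$, the increment is the loss itself. An increment at level $j$ has average second moment at most $(2\epsilon_j)^2$.

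Estimate the mean of every increment at level $j$ by clipping, with $\sigma=2\epsilon_j$ and $u_j=H_j+\log(2^{j+2}/\eta)$. With probability at least $1-\eta$, all the estimates satisfy (4). Summing along parents then estimates the risk of every $f\in\mathcal G_J$ to within
$$
\sum_{j\le J}8\epsilon_j\sqrt{\frac{u_j}{nT}}\le C\eta^2\sum_{j\le J}\frac1{\epsilon_j}+C\sqrt{\frac{\log(2/\eta)}n}\le C\eta .
$$
The last step uses $\epsilon_J>\eta/2$ and $n^{-1/2}\le C\eta^2$.

Output the member of $\mathcal G_J$ with the smallest estimate. Restricting to $\mathcal G_J$ costs at most $\eta$, and the failure event adds at most $\eta$ in expectation.

(b) Apply Lemma 3 with $2n\le q<4n$ and
$$\gamma=\min\{1/2,\ B(1+6\sqrt q/\log M)^{-1/2}\}\ge c\min\{1,\eta\}.$$
Choose the signs $u_t(x)$ independently and uniformly, and use the labels $\gamma u_t(x)$. A test input is absent from the sample with probability at least $1/2$. In that case its sign is independent of the data, and every prediction has expected loss at least $\gamma$. Some target therefore forces expected risk at least $\gamma/2$. ∎

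### Proof of Theorem 3

**Upper bound in (a).** We show that, for $\rho\le1$, the algorithm of Section 4.2 has expected error at most $C(\rho+\epsilon)$ when $n=\lceil C\epsilon^{-4}\log^2(2M)\rceil$. It uses $O(M^3\epsilon^{-7})$ unlabeled points. Taking $\epsilon=\rho_0$ small then proves the claim.

Fix $\theta$ as in (1). Then $\|K_\theta\|_F\le2$, and (2) gives
$$\sum_m\theta_m\|K^m\|_F\le2\sqrt M. \tag{5}$$

*Step 1.* The function $g=J^{-1}\sum_jy(z_j)k_\theta(\cdot,z_j)$ has the form $\langle w,\phi\rangle$. Its mean is $K_\theta y$, and its variance in $L_2(P)$ is at most $\|K_\theta\|_F^2/J$. Since $\|K_\theta y-y\|^2\le\rho$, we obtain $\mathbb E\|g-y\|^2\le\rho+4\epsilon$. By convexity, $\mathbb E\|g\|^2\le4$.

*Step 2.* By (3), $\|\psi(x)\|\le1$ for every $x$. Add a fresh point to the $N_0$ points, and let $S$ be the sum of $\phi\phi'$ over all of them. The $N_0+1$ numbers $\phi'S^\dagger\phi$ sum to at most $D$. If the fresh point has $\phi'S^\dagger\phi\le1/2$, then $\phi\phi'\preceq S/2$, and the point is typical. By exchangeability, it is atypical with probability at most $2\epsilon$.

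For $a=\Sigma^{1/2}w$, the function $\langle a,\psi\rangle$ equals $g$ at typical points and zero elsewhere. Therefore
$$
\mathbb E\|\langle a,\psi\rangle-y\|^2\le\rho+6\epsilon,\qquad\mathbb E\|a\|^2=N_0\,\mathbb E\|g\|^2\le4N_0 .
$$

*Step 3.* Let $\mathbf y=(y(x_i)/\sqrt N)_i$, which is a unit vector. Since $Q\mathbf y$ is the ridge regression fit of $\mathbf y$,
$$
\mathbb E\|\mathbf y-Q\mathbf y\|^2\le\mathbb E\big(\|\mathbf y-\Psi a\|^2+\kappa\|a\|^2\big)\le\rho+10\epsilon. \tag{6}
$$
Treating diagonal and off-diagonal entries separately in (1) gives
$$
\mathbb E\Big\|\sum_m\theta_mG_m-\mathbf y\mathbf y'\Big\|_F^2\le\rho+1/N\le\rho+\epsilon. \tag{7}
$$

Now condition on the first two steps, and consider
$$
\Psi'G_m\Psi=N^{-2}\sum_{i\ne j}k_m(x_i,x_j)\psi(x_i)\psi(x_j)'.
$$
Its mean is PSD because $K^m$ is PSD. Each summand has expected squared Frobenius norm at most $\|K^m\|_F^2$, and is independent of all but at most $4N$ summands. The variance of $\Psi'G_m\Psi$ in Frobenius norm is thus at most $4\|K^m\|_F^2/N$.

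Next, $QG_mQ=Z(\Psi'G_m\Psi)Z'$, where $Z=\Psi(\Psi'\Psi+\kappa I)^{-1}$ satisfies $\|Z\|_{\rm op}^2\le1/(4\kappa)$. Replacing the middle factor by its mean gives a PSD matrix, so
$$
\big(\mathbb E\|\tilde K^m-QG_mQ\|_F^2\big)^{1/2}\le\frac{\|K^m\|_F}{2\kappa\sqrt N}.
$$
By (5), the $\theta$-weighted sum of these errors has root mean square at most $\sqrt M/(\kappa\sqrt N)\le\sqrt\epsilon$.

Put $\tilde K=\sum_m\theta_m\tilde K^m$ and $r=\|\tilde K-\mathbf y\mathbf y'\|_F$. Since $0\preceq Q\preceq I$,
$$
r\le\sum_m\theta_m\|\tilde K^m-QG_mQ\|_F+\Big\|\sum_m\theta_mG_m-\mathbf y\mathbf y'\Big\|_F+2\|\mathbf y-Q\mathbf y\|.
$$
Together with (6) and (7), this gives $\mathbb E\,r^2\le C(\rho+\epsilon)$.

*Step 4.* Suppose that $r\le1$. The vector $h=\tilde K\mathbf y$ satisfies $\|h-\mathbf y\|\le r$ and $hh'\preceq(\mathbf y'\tilde K\mathbf y)\tilde K\preceq2\tilde K$. As $\|2\tilde K\|_F\le4$, it belongs to the covered set. Some center therefore has the wrong sign on at most a fraction $(r+\sqrt\epsilon)^2$ of the pool. This conclusion is trivial if $r>1$.

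By Lemma 2, the cover has log-size at most $H=C\epsilon^{-2}\log^2(2M)$. Given the ordered pool, the labeled positions form a uniform sample without replacement. By Hoeffding's inequality, the expected pool error of the chosen center exceeds that of the best center by at most $C\sqrt{H/n}\le C\epsilon$. The test position is uniform among the remaining $N-n\ge N/2$ positions, which at most doubles the error.

**Lower bounds in (a) and (b).** If every labeling of $d$ equally likely points satisfies the promise, then a uniformly random labeling forces expected error at least $1/4$ for $n\le d/2$.

For (a), apply Lemma 3 with $T=1$ and with $q$ the largest power of two not exceeding $\rho\log^2M/36$. Its hypotheses hold for large $M$.

For (b), take the largest $d$ with $d(d+1)/2\le M$. The PSD matrices $e_ie_i'$ and $(e_i+e_j)(e_i+e_j)'$, $i<j$, span all symmetric $d\times d$ matrices. Every target kernel is thus an exact signed combination.

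**Upper bounds in (b) and (c).** We use the one-inclusion theorem [19]. For a class $\mathcal Y\subseteq\{\pm1\}^N$ of VC dimension $d$, it gives a rule that predicts a withheld coordinate from the others. For each member of $\mathcal Y$, the rule errs on at most $d$ of the $N$ coordinates.

Randomly order the $N=n+1$ training and test inputs. Let $\mathcal Y$ consist of the labelings $u$ such that, for some $\theta\in\mathbb R^M$,
$$
\sum_{i\ne j}(k_\theta(x_i,x_j)-u_iu_j)^2\le20\rho N^2 .
$$
By Markov's inequality, the true labeling lies in $\mathcal Y$ with probability at least $19/20$.

Suppose that $\mathcal Y$ shatters $d$ coordinates. For uniform signs $\sigma$ on them, the vector $(\sigma_i\sigma_j)_{i<j}$ has identity second-moment matrix. Its expected squared distance from any subspace of dimension at most $M$ is therefore at least $\binom d2-M$. Hence $d(d-1)-2M\le20\rho N^2$, and the expected error of the rule is at most
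$$
\frac1{20}+\frac{1+\sqrt{2M}}N+\sqrt{20\rho}.
$$
This is at most $1/10$ when $N\ge40(1+\sqrt{2M})$ and $\rho_0\le1/32000$.

**Lower bound in (c).** We construct a random instance in which the useful kernels are sparse. A second group of kernels cancels the information carried by a single nonzero entry. A third group hides the information carried by pairs of entries.

Let
$$n+1=\lfloor c\rho^{4/7}M^{3/7}\rfloor,\qquad p=\frac{30}{\rho M},\qquad p_0=\frac1{(n+1)^2}.$$
Take $N$ large in terms of $M$ and $\rho$. Below, $o(1)$ refers to $N\to\infty$.

*Construction.* Independently for each $m$, choose a type and draw a symmetric $N\times N$ matrix $A_m$ with zero diagonal. Given the type, its entries above the diagonal are independent, with the following law.

| Type | Probability of the type | Law of an entry |
|---|---|---|
| aligned | $1/4$ | $1$ with probability $p$, otherwise $0$ |
| opposed | $1/4$ | $-1$ with probability $p$, otherwise $0$ |
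| noise | $1/2$ | $\pm1$ with probability $p_0/2$ each, otherwise $0$ |

Let $s_m=-\lambda_{\min}(A_m)\in[0,N-1]$. Give $\Omega=\{\pm1\}\times[N]^M$ the uniform distribution, and let the point $\omega=(y,a_1,\dots,a_M)$ have label $y$. Define
$$
h_m(\omega,\tilde\omega)=\frac{y\tilde y}{N}(A_m+s_mI)_{a_m\tilde a_m}+\Big(1-\frac{s_m}N\Big)\mathbf 1[\omega=\tilde\omega].
$$
This kernel is PSD, has unit diagonal, and is less than one off the diagonal. It is therefore the Gram matrix of distinct unit vectors $e_m(\omega)\in\mathbb R^{|\Omega|}$.

Let $\mathcal X$ be the product of $M$ unit spheres of $\mathbb R^{|\Omega|}$, with the fixed kernels $k_m(x,z)=\langle x_m,z_m\rangle$. Embed $\Omega$ by $\omega\mapsto(O_me_m(\omega))_m$, where the $O_m$ are independent Haar orthogonal matrices. The embedding is injective, so it defines a distribution $P$ and a deterministic labeling.

*The promise holds with high probability.* Let $S$ be the set of aligned indices. For large $M$, we have $|S|\ge M/5$ with probability at least $0.99$. Set $\theta_m=N/(p|S|)$ on $S$, and $\theta_m=0$ elsewhere. Then
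$$
\sum_m\theta_mh_m(\omega,\tilde\omega)=\frac{y\tilde y}{p|S|}\sum_{m\in S}W_m+\Delta,\qquad W_m=(A_m+s_mI)_{a_m\tilde a_m}.
$$
Here $|\Delta|\le(N/p)\mathbf 1[\omega=\tilde\omega]$, so $\mathbb E\Delta^2=o(1)$ for $M\ge3$.

The Füredi–Komlós theorem [20] implies that, for fixed $p$, the adjacency matrix of the random graph $G(N,p)$ has least eigenvalue at least $-(2\sqrt p+o(1))\sqrt N$ with probability tending to one. Combined with the law of large numbers, it gives, with probability tending to one over the matrices,
$$
\mathbb E_{\omega,\tilde\omega}W_m=p+o(1),\qquad\mathbb E_{\omega,\tilde\omega}W_m^2\le5p+o(1)\qquad(m\in S).
$$
Given the matrices, the $W_m$ are independent. Thus
$$\|K_\theta-yy'\|_F^2\le\frac5{p|S|}+o(1)\le\frac{5\rho}6+o(1),$$
and (1) holds with probability at least $0.95$.

*The test label is hidden.* Index the test point by $0$ and the training points by $1,\dots,n$. Because of the rotations, the inputs are conditionally independent of the labels given their $M$ Gram matrices.

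With probability $1-o(1)$, for every $m$, the $n+1$ sampled coordinates $a_m$ are distinct. Condition on this event, which is independent of the labels and the matrices. The Gram matrices are then $I+X_m/N$, where the $X_m$ are adjacency matrices of signed graphs. Given the label vector $y=(y_0,\dots,y_n)$, these graphs are independent with a common law $\pi_y$.

Let $E=\binom{n+1}2$. For an edge set $H$ of size $h$ with signs $\sigma$, write $y_H=(y_iy_j)_{ij\in H}$. Then
$$
\pi_y(H,\sigma)=\tfrac14p^h(1-p)^{E-h}\big(\mathbf 1[\sigma=y_H]+\mathbf 1[\sigma=-y_H]\big)+\tfrac12(p_0/2)^h(1-p_0)^{E-h}.
$$
Since $Ep_0\le1/2$, this is at least $\frac14(p_0/2)^h$.

Let $\bar y$ be $y$ with $y_0$ reversed. If no edge of $H$ meets vertex $0$, or if every edge does, then $\bar y_H=\pm y_H$, and the two laws agree on $H$. Otherwise they differ on four sign patterns, by at most $p^h/4$ on each. Put $\nu=2p^2/p_0$. Summing over the sets $H$ that contain both kinds of edge gives
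$$
\chi^2(\pi_{\bar y}\,\|\,\pi_y)\le\sum_H\nu^{|H|}=\big((1+\nu)^n-1\big)\big((1+\nu)^{\binom n2}-1\big).
$$
For large $M$, we have $\nu(n+1)^2=2p^2(n+1)^4\le1$. Using $e^x-1\le2x$ on $[0,1]$, the right side is at most $2n^3\nu^2\le8(n+1)^7p^4$.

The Kullback–Leibler divergence between the two $M$-fold products is therefore at most
$$
8M(n+1)^7p^4=\frac{8\cdot30^4\,(n+1)^7}{\rho^4M^3}\le\frac18,
$$
provided that $c$ is small. By Pinsker's inequality, their total variation distance is at most $1/4$. Every learner thus errs on $y_0$ with probability at least $3/8-o(1)$, averaged over the random instance. The promise fails with probability at most $0.05$, so some instance satisfying (1) forces expected error greater than $1/4$. ∎
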